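\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{con}{Condition}
\newcommand{\DP}{\texttt{DP}}
\newcommand{\EO}{\texttt{EqOpt}}
\newcommand{\UN}{\texttt{UN}}
\newcommand{\ha}{\widehat{\alpha}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\OR}{OR}
\DeclareMathOperator{\diag}{diag}

\title{When Do Fair Decisions Narrow\\ the Long-term Qualification Gap?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fairness constraint enforced in every round can either narrow or widen the long-run gap between the qualification rates of different groups. In the partially observed Markov model of Zhang et al.\ (2020), the direction is known for two groups, under bounds that force a unique equilibrium, when acceptance moves everyone's prospects the same way. We remove these three restrictions. For groups with the same feature distributions, we give a sign test for the effect of demographic parity and equality of opportunity, and show that its condition on each group cannot be weakened. We also construct a potential function for the fair dynamics. It yields global convergence for any number of groups, even with many equilibria, when acceptance helps and qualification is persistent. When acceptance discourages, the equilibrium is always unique, and slowly updating populations end up near it. Explicit examples mark the limits of these results.
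\end{abstract}

\section{Introduction}

Lenders and employers change the populations they screen, because being accepted affects a person's chance of being qualified later. A fairness constraint therefore has a long-run effect that its one-round guarantee does not describe \cite{liu18,mouzannar}. Zhang et al.\ \cite{zhang} studied this effect for an institute that observes noisy features of a hidden qualification state and maximizes its immediate utility. The institute is either unconstrained (\UN) or subject to demographic parity (\DP) or equality of opportunity (\EO).

Their central comparison \cite[Theorem~4]{zhang} concerns two groups with the same feature distributions. Both constraints widen the equilibrium gap if acceptance lowers everyone's chance of future qualification. Both narrow it if acceptance raises everyone's chance. In either case the order of the groups is preserved. The theorem assumes derivative bounds that make the equilibrium unique, and it does not say whether the equilibrium is reached. Multiple equilibria and oscillations were left open. So were mixed effects, such as a loan that helps those who can repay it and hurts those who cannot.

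We address these cases in the same model, with any number of groups. Our contributions are the following.

1. \emph{We construct a potential function for the fair dynamics (Section~\ref{sec:evolution}).} When acceptance helps and qualification is persistent, every trajectory converges, however many equilibria there are. When acceptance discourages, the equilibrium is unique without derivative bounds, and all slow trajectories end up near it.

2. \emph{We compare every fair equilibrium with every unconstrained one, for arbitrary transitions (Section~\ref{sec:impact}).} Each group is pulled toward or pushed away from a \emph{pivot} rate, according to the effect of acceptance on the people whose decisions the constraint changes.

3. \emph{We give a sharp, distribution-free test for the direction of this change (Section~\ref{sec:impact}).} This is our main result, Theorem~\ref{thm:main}. It extends the comparison of \cite{zhang} to multiple equilibria and mixed effects, and it separates \DP{} from \EO.

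4. \emph{We give Gaussian examples showing why the main hypotheses are there (Section~\ref{sec:examples}).} In one of them, fairness widens the equilibrium gap but shrinks the actual long-run gap more than fifteenfold.

\section{Related Work}

See \cite{gohar} for a survey of long-term fairness. Much of the work since \cite{zhang} designs policies that meet long-run targets \cite{rateike,valdrighi,yin} or bounds their cost \cite{jabbari}. We instead ask what the usual myopic fair policy does. We know of no later result that extends the comparison of \cite{zhang} in the directions above.

Several papers analyze that question in other models. Mouzannar et al.\ \cite{mouzannar} allow multiple equilibria, with observed qualification and the same dynamics in both groups. Williams and Kolter \cite{williams} study Beta-distributed populations through the equilibria of fixed thresholds. Raab and Liu \cite{raab} study replicator dynamics for many groups. They note that an optimal common threshold depends only on the overall qualification rate, which is a special case of our pivot.

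Our arguments borrow from three sources. From the one-step analysis of Liu et al.\ \cite{liu18} we take the reduction to a concave problem in one variable, the comparison of an affine effect with the institute's break-even point, and the use of population shares to place the optimum. The pivot develops the observation in \cite{zhang} that a constraint is inactive when groups have equal rates and features. The potential adapts a device from aggregative games, in which one integrates a monotone response function \cite{dubey,jensen}.

\section{Problem Formulation}

\textbf{Groups and features.} There are $n$ groups with shares $p_s>0$. When $n=2$ we call them $a$ and $b$. An individual has a hidden qualification $y\in\{0,1\}$ and an observed feature with density $G^s_y$. The \emph{qualification rate} $\alpha^s_t\in(0,1)$ is the fraction of group $s$ with $y=1$ at time $t$. Features are \emph{demographic-invariant} if $G^s_y$ does not depend on $s$. The following is assumed throughout.

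\begin{assumption}\label{ass}
Each $G^s_y$ is continuous and positive on $\mathbb R$, and $L^s=G^s_1/G^s_0$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$.
\end{assumption}

This is the monotone likelihood ratio assumption of \cite{zhang}. We have made positivity and the range of $L^s$ explicit; the full range is needed for the threshold equation in \cite[Lemma~1]{zhang} to be solvable at every rate. At rate $z$, group $s$ has feature density and qualification profile
\[
f^s(z,x)=zG^s_1(x)+(1-z)G^s_0(x),\qquad \gamma^s(z,x)=zG^s_1(x)/f^s(z,x).
\]

\textbf{Transitions.} After decision $d\in\{0,1\}$, an individual in state $y$ is qualified in the next round with probability $T^s_{yd}\in(0,1)$. Put $\Delta^s_y=T^s_{y1}-T^s_{y0}$. The \emph{effect of acceptance} on someone who is qualified with probability $g$ is
\[
\delta^s(g)=(1-g)\Delta^s_0+g\Delta^s_1 .
\]
A group is \emph{responsive} if $\delta^s\not\equiv0$. Transitions are \emph{persistent} if $T^s_{1d}\ge T^s_{0d}$ for all $s,d$. We write $\rho=\max_{s,d,d'}|T^s_{1d}-T^s_{0d'}|<1$. The two regimes treated in \cite{zhang} are the following.

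\begin{con}\label{con}
(A) $\Delta^s_0,\Delta^s_1\le0$ for all $s$; \quad (B) $\Delta^s_0,\Delta^s_1\ge0$ for all $s$.
\end{con}

\textbf{Myopic policies.} The institute gains $u_+>0$ for each qualified person it accepts and loses $u_->0$ for each unqualified one. Let $\tau=u_-/(u_++u_-)$. In each round it chooses acceptance probabilities $\pi^s(x)$ to maximize the normalized utility
\[
\sum_s p_s\int\pi^s(x)\big(\gamma^s(\alpha^s_t,x)-\tau\big)f^s(\alpha^s_t,x)\,dx .
\]
A fair policy must give every group the same \emph{level} $\int\pi^s\mathcal P^s$. Here $\mathcal P^s=f^s(\alpha^s_t,\cdot)$ for \DP{} and $\mathcal P^s=G^s_1$ for \EO{} \cite{hardt}. Statements about fair policies apply to both constraints unless one is named.

\section{Evolution and Convergence of Qualification Rates}\label{sec:evolution}

We first describe the optimal fair policy by a single number (Sec.~\ref{sec:level}), and then study the resulting dynamics (Sec.~\ref{sec:conv}). Both features and transitions may differ between groups. All proofs are in Appendix~\ref{app}.

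\subsection{Optimal policies and their level}\label{sec:level}

At rate $z$, let $\theta^s(z,c)\in[-\infty,\infty]$ be the threshold whose policy $\mathbf 1(x\ge\theta)$ has level $c\in[0,1]$. Its utility and the next qualification rate are
\begin{equation}\label{eq:UF}
U^s(z,c)=\int_{\theta^s(z,c)}^\infty(\gamma^s-\tau)f^s\,dx,\qquad
F^s(z,c)=(1-z)T^s_{00}+zT^s_{10}+\int_{\theta^s(z,c)}^\infty\delta^s(\gamma^s)f^s\,dx .
\end{equation}
The optimal unconstrained threshold $\theta^s_{\UN}(z)$ solves $\gamma^s(z,\theta)=\tau$. Let $r^s(z)$ be its level.

\begin{lemma}[Optimal level]\label{lem:level}
The map $r^s$ is an increasing bijection of $(0,1)$. On $(0,1)^2$, the function $M^s=\partial_cU^s$ is continuous, strictly increasing in $z$, strictly decreasing in $c$, and has the sign of $r^s(z)-c$. The optimal fair policy at state $\alpha$ has thresholds $\theta^s(\alpha^s,c^*(\alpha))$, where $c^*(\alpha)\in(0,1)$ is the unique root of
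\begin{equation}\label{eq:foc}
\sum_sp_sM^s(\alpha^s,c)=0 .
\end{equation}
The function $c^*$ is continuous and strictly increasing in each coordinate.
\end{lemma}

The fair dynamics is thus $\alpha_{t+1}=\Phi(\alpha_t)$ and the unconstrained dynamics is $\beta^s_{t+1}=\phi^s(\beta^s_t)$, where
\[
\Phi^s(\alpha)=F^s(\alpha^s,c^*(\alpha)),\qquad \phi^s(z)=F^s(z,r^s(z)).
\]
Their fixed points are the \emph{fair equilibria} and the \emph{\UN{} equilibria}.

\begin{lemma}[Response to a fixed level]\label{lem:fixed}\leavevmode
\begin{enumerate}
\item The function $w^s=\partial_zU^s$ is continuous on $(0,1)\times[0,1]$ and strictly increasing in $c$.
\item The slope $\partial_zF^s$ is a convex combination of $T^s_{10}-T^s_{00}$, $T^s_{11}-T^s_{00}$ and $T^s_{11}-T^s_{01}$. The map $F^s(\cdot,c)$ has a unique fixed point $\psi^s(c)$, which is continuous in $c$, and
\begin{equation}\label{eq:sign}
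\sgn\big(F^s(z,c)-z\big)=\sgn\big(\psi^s(c)-z\big).
\end{equation}
\item Both $F^s$ and $\psi^s$ are non-increasing in $c$ under Condition~\ref{con}(A), and non-decreasing under Condition~\ref{con}(B). The monotonicity is strict for responsive groups.
\end{enumerate}
\end{lemma}

\subsection{Uniqueness and convergence}\label{sec:conv}

The fair equilibria are the states $\psi(c)=(\psi^s(c))_s$ with $c^*(\psi(c))=c$. At least one exists, by the intermediate value theorem. This description also removes the derivative bound from the first case of \cite[Theorem~2]{zhang}.

\begin{theorem}[Uniqueness]\label{thm:unique}
Under Condition~\ref{con}(A) the fair equilibrium is unique. The \UN{} equilibrium is unique under the weaker condition that $\delta^s(\tau)\le0$ for all $s$.
\end{theorem}

Convergence can depend on how fast people respond. A population has \emph{speed} $\eta\in(0,1]$ if a random fraction $\eta$ of it undergoes the transition in each round, so that $\alpha_{t+1}=(1-\eta)\alpha_t+\eta\Phi(\alpha_t)$. This is the same model with transitions $(1-\eta)y+\eta T^s_{yd}$, and it has the same equilibria.

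\begin{theorem}[Potential and global convergence]\label{thm:conv}
Let all groups be responsive, and let Condition~\ref{con}(A) or (B) hold. Set $\sigma=-1$ under (A) and $\sigma=1$ under (B). There is a $C^1$ function $V$ on $(0,1)^n$ such that
\begin{equation}\label{eq:pot}
\sgn\frac{\partial V}{\partial\alpha^s}(\alpha)=\sigma\,\sgn\big(\Phi^s(\alpha)-\alpha^s\big)\qquad\text{for all }s\text{ and }\alpha .
\end{equation}
Moreover:
\begin{enumerate}
\item Under (B), if transitions are persistent or $\eta\le1/2$, every trajectory converges to a fair equilibrium.
\item Under (A), let $\ha$ be the fair equilibrium. For each $\epsilon>0$ there is $\eta_0>0$ such that every trajectory of speed $\eta\le\eta_0$ satisfies $\limsup_t\|\alpha_t-\ha\|\le\epsilon$. If each $L^s$ is $C^1$ with positive derivative, then for all small enough $\eta$ every trajectory converges to $\ha$.
\end{enumerate}
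\end{theorem}

The potential is the institute's optimal fair utility minus one correction term per group. Part 1 places no bound on the strength of the feedback. The case $n=1$ of the theorem covers the unconstrained dynamics of each group.

\section{The Long-term Impact on the Qualification Gap}\label{sec:impact}

From now on the transitions are arbitrary and equilibria need not be unique. Define $\gap(\alpha)=\max_s\alpha^s-\min_s\alpha^s$ and $\ell(z)=\log\frac z{1-z}$.

\textbf{Impact on each group.} Let $\ha$ be a fair equilibrium with level $c=c^*(\ha)$. The \emph{pivot} of group $s$ is
\[
m^s=(r^s)^{-1}(c).
\]
It is the qualification rate at which the institute would choose level $c$ for that group voluntarily. A \UN{} equilibrium $\beta$ \emph{matches} $\ha$ if $\sgn(\beta^s-m^s)=\sgn(\ha^s-m^s)$ for all $s$.

Given any \UN{} equilibrium with $\beta^s\neq m^s$, let $B^s$ be the interval between $\theta^s_{\UN}(\beta^s)$ and $\theta^s(\beta^s,c)$. This \emph{band} contains the people whose decisions change if level $c$ is imposed at $\beta$. Their mass and their qualification rate are
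\[
\nu^s=\int_{B^s}f^s(\beta^s,x)\,dx,\qquad \bar\gamma^s=\frac1{\nu^s}\int_{B^s}\gamma^s(\beta^s,x)f^s(\beta^s,x)\,dx .
\]

\begin{theorem}[Displacement of equilibria]\label{thm:pivot}
For any features and transitions, and any fair equilibrium $\ha$:
\begin{enumerate}
\item Either $\ha^s=m^s$ for all $s$, or some group lies strictly above its pivot and another strictly below its pivot.
\item Some \UN{} equilibrium matches $\ha$.
\item For every \UN{} equilibrium $\beta$ and every $s$, we have $\ha^s=\beta^s$ if $\beta^s=m^s$. Otherwise, for some $\rho^s\in[-\rho,\rho]$,
\begin{equation}\label{eq:disp}
\ha^s-\beta^s=\sgn(m^s-\beta^s)\,\frac{\nu^s\,\delta^s(\bar\gamma^s)}{1-\rho^s}.
\end{equation}
\end{enumerate}
\end{theorem}

A unique \UN{} equilibrium therefore matches every fair equilibrium. With demographic-invariant features, all groups have the same pivot $m$. For two such groups with a unique \UN{} equilibrium, parts 1 and 2 give
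\[
\sgn(\ha^a-\ha^b)=\sgn(\beta^a-\beta^b)
\]
at every fair equilibrium. So neither constraint can create, eliminate or reverse an equilibrium disparity between them, \emph{whatever the transitions}.

\textbf{A sharp test for the direction.} The rate $\bar\gamma^s$ depends on the features, but its possible values can be determined. Let $\OR(\beta)=\exp(\max_s\ell(\beta^s)-\min_s\ell(\beta^s))$ be the largest odds ratio between groups. Fix a bound $\Omega\in(1,\infty]$ on it, and define $J_+=[\tau,e_+]$ and $J_-=[e_-,\tau]$ by
\[
\DP:\quad e_+=1,\ \ e_-=0;\qquad\qquad \EO:\quad \ell(e_\pm)=\ell(\tau)\pm\log\Omega .
\]
The two definitions agree when $\Omega=\infty$.

\begin{theorem}[Direction of the long-term impact]\label{thm:main}
Fix $\tau$, $\Omega$ and the constraint.
\begin{enumerate}
\item Let features be demographic-invariant. Let $\ha$ be any fair equilibrium, with pivot $m$, and let $\beta$ be any matching \UN{} equilibrium with $\OR(\beta)\le\Omega$. Set $J^s=J_+$, $J_-$ or $\emptyset$ according as $\beta^s$ is above, below or equal to $m$.
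\begin{itemize}
\item If $\delta^s\ge0$ on $J^s$, then $\ha^s$ lies between $m$ and $\beta^s$. If this holds for all $s$, then $\gap(\ha)\le\gap(\beta)$.
\item If $\delta^s\le0$ on $J^s$, then $\beta^s$ lies between $m$ and $\ha^s$. If this holds for all $s$, then $\gap(\ha)\ge\gap(\beta)$.
\end{itemize}
The gap inequalities are strict if all groups are responsive and $\gap(\beta)>0$.
\item Conversely, let $T$ be any transitions whose effect $\delta$ is negative (resp.\ positive) somewhere on $J_+$. Then there is a two-group instance with demographic-invariant features such that:
\begin{itemize}
\item the \UN{} equilibrium $\beta$ is unique, and $1<\OR(\beta)\le\Omega$;
\item the group with the higher rate has transitions $T$, and acceptance has no effect on the other;
\item some fair equilibrium has a strictly larger (resp.\ smaller) gap than $\beta$.
\end{itemize}
The same holds with $J_-$ in place of $J_+$ and ``lower'' in place of ``higher''.
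\end{enumerate}
\end{theorem}

Taking $n=2$ and $\Omega=\infty$ under Condition~\ref{con}, with a unique equilibrium, recovers \cite[Theorem~4]{zhang}. In part 2 the second group satisfies both sign conditions. Hence no transitions can be added to those that part 1 allows for a group without making it false.

Since $\delta^s$ is affine, only the endpoints of $J^s$ need checking. For two groups with $\beta^a>\beta^b$, the constraint narrows the gap if the four entries in its row below are nonnegative, and widens it if they are nonpositive.
\begin{center}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{advantaged group $a$}&\multicolumn{2}{c}{disadvantaged group $b$}\\
\midrule
\DP&$u_+\Delta^a_0+u_-\Delta^a_1$&$\Delta^a_1$&$u_+\Delta^b_0+u_-\Delta^b_1$&$\Delta^b_0$\\
\EO&$u_+\Delta^a_0+u_-\Delta^a_1$&$u_+\Delta^a_0+\Omega u_-\Delta^a_1$&$u_+\Delta^b_0+u_-\Delta^b_1$&$\Omega u_+\Delta^b_0+u_-\Delta^b_1$\\
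\bottomrule
\end{tabular}
\end{center}
For instance, let $u_+=u_-$, and suppose a loan has effects $\Delta_1=0.3$ and $\Delta_0=-0.1$ in both groups. Neither case of Condition~\ref{con} holds. Still, \EO{} narrows the gap for all demographic-invariant features whenever the odds ratio is at most $3$. By part 2, it can harm a disadvantaged group with these effects under any larger bound. \DP{} can harm such a group at odds ratios arbitrarily close to $1$.

\textbf{Impact along trajectories.} Theorem~\ref{thm:conv} turns the comparison of equilibria into a comparison of long-run behavior.

\begin{corollary}\label{cor}
Let features be demographic-invariant and all groups responsive.
\begin{enumerate}
\item Under Condition~\ref{con}(B), with persistent transitions or $\eta\le1/2$, every fair trajectory has a limit $\ha$. If the constraint is removed at $\ha$, the rates move monotonically away from the pivot and converge to a matching \UN{} equilibrium. Its gap is strictly larger unless $\gap(\ha)=0$.
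\item Under Condition~\ref{con}(A), suppose the \UN{} equilibrium has a positive gap. For all small enough $\eta$, every fair trajectory $\alpha_t$ and every unconstrained trajectory $\beta_t$ satisfy $\liminf_t\gap(\alpha_t)>\limsup_t\gap(\beta_t)$.
\end{enumerate}
\end{corollary}

\section{Examples}\label{sec:examples}

In all three examples there are two groups, $\tau=1/2$, $G^s_0=\mathcal N(-0.1,1)$ and $G^s_1=\mathcal N(0.1,1)$. Then $\theta_{\UN}(z)=-5\ell(z)$. Since $5\log2>3.4$, the unconstrained acceptance rate $q(z)$ is below $0.01$ for $z\le1/3$ and above $0.99$ for $z\ge2/3$.

\textbf{Matching is needed.} Let $T^a_{yd}=1/4+d/2$ and $T^b_{yd}=1/5$, so that (B) holds. Then $\phi^a=1/4+q/2$ has a fixed point in $[1/4,1/3)$, which gives a \UN{} equilibrium with gap below $2/15$. Also $\phi^a(2/3)>2/3$, so \eqref{eq:sign} gives $\psi^a(c)>2/3$ at $c=r(2/3)$. The two terms of \eqref{eq:foc} have opposite signs at $\psi(c)$, and suitable shares make $\psi(c)$ a fair equilibrium. Its gap exceeds $7/15$.

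\textbf{Fast responses can reverse the comparison.} Let $T^b_{yd}=3/4-d/2$ and $T^a_{yd}=T^b_{yd}+0.01$. Then (A) holds and $\beta^a>\beta^b$, so both constraints strictly widen the equilibrium gap. Now take $\eta=1$. Each $\phi^s$ sends rates at most $1/3$ above $2/3$, and rates at least $2/3$ below $1/3$. From $(2/3,1/3)$, the unconstrained gap therefore stays at least $1/3$ forever. Under either constraint, $F^a=F^b+0.01$ and $|\partial_zF^s|\le1/2$. Hence $\gap(\alpha_{t+1})\le0.01+\gap(\alpha_t)/2$, and $\limsup_t\gap(\alpha_t)\le0.02$.

\textbf{Opposite responses can destabilize every speed.} Take \DP, equal shares, $T^a_{yd}=1/4+d/2$ and $T^b_{yd}=0.075+0.9y-0.05d$. These transitions are persistent, with $a$ of type (B) and $b$ of type (A). Here $\psi^a(c)=1/4+c/2$ and $\psi^b(c)=3/4-c/2$. By symmetry $c^*(z,1-z)=1/2$, so $(1/2,1/2)$ is the only fair equilibrium. Since $c^*(z,z)=q(z)$, both partial derivatives of $c^*$ there equal $v=q'(1/2)/2>10G_1(0)>3.9$. The Jacobian of $\Phi-\mathrm{id}$ is
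\[
\begin{pmatrix}-1+v/2&v/2\\-v/20&-1/10-v/20\end{pmatrix}.
\]
Its determinant is $1/10$ and its trace is $0.45v-1.1>0$. Both eigenvalues have positive real part, so the equilibrium repels at every speed.

\section{Conclusion}

We compared fair and unconstrained equilibria for any number of groups and arbitrary transitions, without assuming uniqueness. The direction of the change is set by the effect of acceptance on the people whose decisions are altered. This gives a distribution-free test that is sharp for each group. It need not be necessary for a fixed \emph{pair} of responsive groups, whose displacements may offset each other. We have not determined whether persistence can be dropped from Theorem~\ref{thm:conv} at speeds above $1/2$, and our speed bound under Condition~\ref{con}(A) depends on the instance.

\section*{Broader Impact}

The test tells a regulator which effects of acceptance to measure before imposing a constraint. These are causal effects on a hidden state, and they are hard to estimate. A smaller gap is also not a gain for everyone: in the narrowing case of Theorem~\ref{thm:main}, responsive groups above the pivot lose qualification.

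\begin{thebibliography}{99}\small
\bibitem{dubey} P. Dubey, O. Haimanko, and A. Zapechelnyuk. Strategic complements and substitutes, and potential games. \emph{Games and Economic Behavior}, 54(1):77--94, 2006.
\bibitem{gohar} U. Gohar et al. Long-term fairness inquiries and pursuits in machine learning: A survey of notions, methods, and challenges. arXiv:2406.06736, 2024.
\bibitem{hardt} M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. In \emph{NeurIPS}, 2016.
\bibitem{jabbari} S. Jabbari and C. Wang. Price of fairness in short-term and long-term algorithmic selections. arXiv:2605.06227, 2026.
\bibitem{jensen} M. K. Jensen. Aggregative games and best-reply potentials. \emph{Economic Theory}, 43(1):45--66, 2010.
\bibitem{liu18} L. T. Liu, S. Dean, E. Rolf, M. Simchowitz, and M. Hardt. Delayed impact of fair machine learning. In \emph{ICML}, 2018.
\bibitem{mouzannar} H. Mouzannar, M. I. Ohannessian, and N. Srebro. From fair decision making to social equality. In \emph{FAT*}, 2019.
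\bibitem{raab} R. Raab and Y. Liu. Unintended selection: Persistent qualification rate disparities and interventions. In \emph{NeurIPS}, 2021.
\bibitem{rateike} M. Rateike, I. Valera, and P. Forr\'e. Designing long-term group fair policies in dynamical systems. In \emph{FAccT}, 2024.
\bibitem{valdrighi} G. Valdrighi, I. Valera, and M. M. Raimundo. Long-term fairness with selective labels. arXiv:2605.22291, 2026.
\bibitem{williams} J. Williams and J. Z. Kolter. Dynamic modeling and equilibria in fair decision making. arXiv:1911.06837, 2019.
\bibitem{yin} T. Yin, R. Raab, M. Liu, and Y. Liu. Long-term fairness with unknown dynamics. In \emph{NeurIPS}, 2023.
\bibitem{zhang} X. Zhang, R. Tu, Y. Liu, M. Liu, H. Kjellstr\"om, K. Zhang, and C. Zhang. How do fair decisions fare in long-term qualification? In \emph{NeurIPS}, 2020. arXiv:2010.11300.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

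We omit $s$ when working with one group. Let $H_y(\theta)=\int_\theta^\infty G_y$. The difference $G_1-G_0$ has integral zero and changes sign once, from negative to positive, so $H_1>H_0$ on $\mathbb R$. Every value of $F^s$ is an average of the $T^s_{yd}$, and so lies in $I^s=[\min_{y,d}T^s_{yd},\max_{y,d}T^s_{yd}]\subset(0,1)$.

\paragraph{The proof of Lemma~\ref{lem:level}.}
A threshold $\theta$ has level $zH_1(\theta)+(1-z)H_0(\theta)$ under \DP{} and $H_1(\theta)$ under \EO. By the implicit function theorem, $\theta(z,c)$ is $C^1$ on $(0,1)^2$, with
\begin{equation}\label{eq:theta}
\partial_c\theta=-1/\mathcal P<0,\qquad \partial_z\theta=(H_1-H_0)/f>0\ \ (\DP),\qquad \partial_z\theta=0\ \ (\EO).
\end{equation}
The threshold $\theta_{\UN}(z)=L^{-1}\big(\frac{\tau(1-z)}{(1-\tau)z}\big)$ decreases continuously from $\infty$ to $-\infty$. So $r$ is continuous and strictly increasing. It has limits $0$ and $1$ because $H_0(\theta_{\UN})\le r\le H_1(\theta_{\UN})$.

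Let $\mu(z,x)=(\gamma-\tau)f/\mathcal P$. This equals $\frac{zL(x)}{zL(x)+1-z}-\tau$ under \DP{} and $(1-\tau)z-\tau(1-z)/L(x)$ under \EO. In both cases it is strictly increasing in $z$ and $x$, and vanishes at $x=\theta_{\UN}(z)$. Differentiating \eqref{eq:UF} gives
\begin{equation}\label{eq:M}
M(z,c)=\mu(z,\theta(z,c)).
\end{equation}
The claims about $M$ now follow from \eqref{eq:theta}.

Let a policy $\pi$ have level $c\in(0,1)$, and put $\theta=\theta(z,c)$. As in the Neyman--Pearson lemma, $U(z,c)$ exceeds the utility of $\pi$ by
\[
\int\big(\mathbf 1(x\ge\theta)-\pi(x)\big)\big(\mu(z,x)-\mu(z,\theta)\big)\mathcal P(x)\,dx\ge0 .
\]
Equality requires $\pi$ to be the threshold policy almost everywhere. Levels $0$ and $1$ force the threshold policy as well. It remains to maximize the continuous function $\sum_sp_sU^s(\alpha^s,c)$ over $c\in[0,1]$. Its derivative is strictly decreasing, positive for $c<\min_sr^s(\alpha^s)$, and negative for $c>\max_sr^s(\alpha^s)$. The maximizer is therefore the unique root of \eqref{eq:foc}. Its continuity and monotonicity follow from those of the $M^s$. \qed

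\paragraph{The proof of Lemma~\ref{lem:fixed}.}
Evaluate $H_y$ and $\gamma$ at $\theta(z,c)$. Then \eqref{eq:UF} reads
\[
U=(1-\tau)zH_1-\tau(1-z)H_0,\qquad F=(1-z)(T_{00}+\Delta_0H_0)+z(T_{10}+\Delta_1H_1).
\]
First let $c\in(0,1)$. Under \EO{} the threshold does not depend on $z$. Hence $w=(1-\tau)H_1+\tau H_0$ and
\begin{equation}\label{eq:slope}
\partial_zF=(1-H_1)(T_{10}-T_{00})+(H_1-H_0)(T_{11}-T_{00})+H_0(T_{11}-T_{01}).
\end{equation}
Under \DP{} we have $U=zH_1-\tau c$ and $F=(1-z)T_{00}+zT_{10}+\Delta_0c+(\Delta_1-\Delta_0)zH_1$. By \eqref{eq:theta},
\[
w=\partial_z(zH_1)=(1-\gamma)H_1+\gamma H_0,\qquad \partial_zF=(1-w)(T_{10}-T_{00})+w(T_{11}-T_{01}).
\]
In both cases $w$ is an average of $H_1$ and $H_0$. As $c$ grows, both strictly increase, and the weight on the smaller one, $H_0$, does not increase. So $w$ is strictly increasing in $c$. For $c\in\{0,1\}$, direct calculation gives $w=c$ and $\partial_zF=T_{1c}-T_{0c}$. Both $H_0$ and $H_1$ tend to $c$ at such points, so $w$ is continuous there. This proves part 1 and the claim about $\partial_zF$.

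Thus $F(\cdot,c)$ is a $\rho$-contraction with values in the compact interval $I$, and it depends continuously on $c$. It has a unique fixed point, continuous in $c$. Equation \eqref{eq:sign} holds because $F(z,c)-z$ is strictly decreasing in $z$.

Under Condition~\ref{con}, $\delta$ has one sign on $(0,1)$, strictly so if $\delta\not\equiv0$. Part 3 follows for $F$ from \eqref{eq:UF}. It follows for $\psi$ by applying \eqref{eq:sign} at $z=\psi(c')$ for $c'\neq c$. \qed

\paragraph{The proof of Theorem~\ref{thm:unique}.}
Under (A), the map $c\mapsto c^*(\psi(c))$ is continuous and non-increasing from $[0,1]$ into $(0,1)$. It has exactly one fixed point.

For the second claim, let $q(z)$ and $U^*(z)$ be the acceptance rate and the utility of the optimal unconstrained policy. Since $\delta(g)=\delta(\tau)+(\Delta_1-\Delta_0)(g-\tau)$,
\[
\phi(z)=\big[(1-z)T_{00}+zT_{10}+(\Delta_1-\Delta_0)U^*(z)\big]+\delta(\tau)q(z).
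\]
The function $U^*$ is a supremum over $\theta$ of affine functions with slopes $(1-\tau)H_1(\theta)+\tau H_0(\theta)\in[0,1]$. So the difference quotients of the bracket lie between $T_{10}-T_{00}$ and $T_{11}-T_{01}$, and are less than $1$. The function $q$ is increasing, since it is $r$ for \DP. If $\delta(\tau)\le0$, then $\phi(z)-z$ is strictly decreasing. It is continuous, positive near $0$ and negative near $1$, so it has exactly one zero. \qed

\paragraph{The proof of Theorem~\ref{thm:conv}.}
\emph{The potential.} Each $\psi^s$ is continuous and strictly monotone. Let $\xi^s:(0,1)\to[0,1]$ be its inverse, extended continuously by constants outside the range of $\psi^s$. For all $z,c\in(0,1)$,
\[
\sgn(c-\xi^s(z))=\sigma\sgn(\psi^s(c)-z).
\]
Define
\[
W(\alpha,c)=\sum_sp_s\Big[U^s(\alpha^s,c)-\int_{1/2}^{\alpha^s}w^s(z,\xi^s(z))\,dz\Big],\qquad V(\alpha)=\max_cW(\alpha,c).
\]
The integrals do not involve $c$, so the maximum is attained at $c^*(\alpha)$. We have
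\[
\partial W/\partial\alpha^s=p_s\big[w^s(\alpha^s,c)-w^s(\alpha^s,\xi^s(\alpha^s))\big].
\]
By Lemma~\ref{lem:fixed}(1), this derivative is continuous, and for $c\in(0,1)$
\begin{equation}\label{eq:W}
\sgn(\partial W/\partial\alpha^s)=\sigma\sgn(\psi^s(c)-\alpha^s).
\end{equation}
With $c=c^*(\alpha)$ and $c'=c^*(\alpha')$, optimality gives
\[
W(\alpha',c)-W(\alpha,c)\le V(\alpha')-V(\alpha)\le W(\alpha',c')-W(\alpha,c').
\]
Since $c^*$ and $\nabla_\alpha W$ are continuous, $V$ is $C^1$ and $\nabla V(\alpha)=\nabla_\alpha W(\alpha,c^*(\alpha))$. Now \eqref{eq:pot} follows from \eqref{eq:W} and \eqref{eq:sign}.

\emph{Part 1.} The slowed transitions satisfy (B) and are responsive. They are persistent under either hypothesis, because then $1-\eta+\eta(T^s_{1d}-T^s_{0d})\ge0$. Replacing $T$ by them, we may assume persistence and $\eta=1$. By Lemma~\ref{lem:fixed}, $0\le\partial_zF^s\le\rho$. Since $F^s$ increases in $c$ and $c^*$ is increasing, $\Phi$ preserves the coordinatewise order.

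Let $c=c^*(\alpha)$. The step from $\alpha^s$ to $\Phi^s(\alpha)$ moves toward $\psi^s(c)$ without passing it. As $W(\cdot,c)$ is a sum of functions of one coordinate, \eqref{eq:W} gives
\[
V(\Phi(\alpha))\ge W(\Phi(\alpha),c)\ge W(\alpha,c)=V(\alpha).
\]
The second inequality is strict unless $\Phi(\alpha)=\alpha$. A trajectory lies in the compact box $\prod_sI^s$ for $t\ge1$, so $V(\alpha_t)$ converges. By continuity, any limit point $\alpha$ has $V(\Phi(\alpha))=V(\alpha)$, and is therefore an equilibrium. Compactness then gives $\alpha_{t+1}-\alpha_t\to0$.

We finish with a standard order argument. The increments of $c_t=c^*(\alpha_t)$ tend to zero, so its limit points form an interval $[c_-,c_+]$. For each $c$ in this interval, $\psi(c)$ is an equilibrium of level $c$ and a limit point of the trajectory. Suppose $c_-<c<c_+$. Every coordinate of $\psi(c_+)$ strictly exceeds that of $\psi(c)$, so $\alpha_t\ge\psi(c)$ at some time. Order preservation keeps this true at all later times. Then $c_t\ge c$ eventually, which contradicts $c_-<c$. Hence $c_-=c_+$ and $\alpha_t\to\psi(c_+)$.

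\emph{Part 2.} Let $K\subset(0,1)^n$ be a compact cube containing $\prod_sI^s$ in its interior. It is invariant at every speed. Every trajectory enters it, since each step multiplies the distance to $\prod_sI^s$ by at most $1-\eta$. By \eqref{eq:pot} and Theorem~\ref{thm:unique},
\[
D(\alpha):=\nabla V(\alpha)\cdot(\Phi(\alpha)-\alpha)<0\qquad\text{for }\alpha\ne\ha .
\]
So no point other than $\ha$ minimizes $V$ on $K$. Normalize $V(\ha)=0$, and choose $\kappa>0$ such that $K\cap\{V\le2\kappa\}$ lies within $\epsilon$ of $\ha$. By compactness, $D\le-2\lambda$ on $K\cap\{V\ge\kappa\}$ for some $\lambda>0$.

Since $\nabla V$ is uniformly continuous on $K$, a step changes $V$ by $\eta D(\alpha)+o(\eta)$, uniformly on $K$. For small $\eta$, a step therefore lowers $V$ by at least $\eta\lambda$ where $V\ge\kappa$, and changes it by at most $\kappa$ anywhere in $K$. Every trajectory thus reaches $K\cap\{V<\kappa\}$ and then stays in $K\cap\{V\le2\kappa\}$. This proves the first claim.

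Now let each $L^s$ be $C^1$ with positive derivative. By \eqref{eq:theta} and \eqref{eq:M}, $M^s$ is $C^1$ with $\partial_zM^s>0>\partial_cM^s$. So $c^*$ is $C^1$, and $v=\nabla c^*(\ha)$ has positive entries. The Jacobian of $\Phi-\mathrm{id}$ at $\ha$ is $N=-\Lambda-kv^\top$, where $\Lambda=\diag(1-\partial_zF^s)$ is positive definite and $k_s=-\partial_cF^s>0$. Put $\Sigma=\diag(v_s/k_s)$. Then $\Sigma N=-\Sigma\Lambda-vv^\top$ is symmetric and negative definite.

Use the inner product defined by $\Sigma$. There are constants $\lambda_1,\lambda_2>0$ and a ball around $\ha$, all independent of $\eta$, such that on this ball
\[
\langle\Phi(\alpha)-\alpha,\alpha-\ha\rangle\le-\lambda_1\|\alpha-\ha\|^2,\qquad\|\Phi(\alpha)-\alpha\|\le\lambda_2\|\alpha-\ha\| .
\]
There a step multiplies $\|\alpha-\ha\|^2$ by at most $1-2\eta\lambda_1+\eta^2\lambda_2^2$, which is less than $1$ for small $\eta$. By the first claim, every trajectory enters the ball when $\eta$ is small. It then converges to $\ha$. \qed

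\paragraph{The proof of Theorem~\ref{thm:pivot}.}
By Lemma~\ref{lem:level}, $M^s(\ha^s,c)$ has the sign of $\ha^s-m^s$. Part 1 follows from \eqref{eq:foc}.

For part 2, note that $\phi^s(m^s)=F^s(m^s,c)$ and $\ha^s=\psi^s(c)$. So \eqref{eq:sign} gives
\begin{equation}\label{eq:drift}
\sgn(\phi^s(m^s)-m^s)=\sgn(\ha^s-m^s).
\end{equation}
The continuous function $\phi^s(z)-z$ is positive near $0$ and negative near $1$. It therefore has a zero above, below or at $m^s$ according as the sign in \eqref{eq:drift} is positive, negative or zero. These zeros form a matching \UN{} equilibrium.

For part 3, write
\[
\ha^s-\beta^s=\big[F^s(\ha^s,c)-F^s(\beta^s,c)\big]+\big[F^s(\beta^s,c)-F^s(\beta^s,r^s(\beta^s))\big].
\]
By the mean value theorem, the first bracket is $\rho^s(\ha^s-\beta^s)$ with $|\rho^s|\le\rho$. The second vanishes if $\beta^s=m^s$. Otherwise, by \eqref{eq:UF}, it equals $\sgn(m^s-\beta^s)\int_{B^s}\delta^s(\gamma^s)f^s\,dx$. This integral is $\nu^s\delta^s(\bar\gamma^s)$ because $\delta^s$ is affine. \qed

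\paragraph{The proof of Theorem~\ref{thm:main}.}
\emph{Part 1.} Matching and Theorem~\ref{thm:pivot}(1) give $\min_s\beta^s\le m\le\max_s\beta^s$. Hence $|\ell(\beta^s)-\ell(m)|\le\log\Omega$ for all $s$.

Suppose $\beta^s>m$. The band then lies above $\theta_{\UN}(\beta^s)$, so $\tau<\bar\gamma^s<1$. Under \EO{} its upper end is $\theta(\beta^s,c)=\theta(m,c)=\theta_{\UN}(m)$. Since $\ell(\gamma(z,x))=\ell(z)+\log L(x)$,
\[
\ell\big(\gamma(\beta^s,\theta_{\UN}(m))\big)=\ell(\tau)+\ell(\beta^s)-\ell(m)\le\ell(e_+).
\]
Thus $\bar\gamma^s$ is interior to $J_+$ under either constraint. If $\beta^s<m$, the same calculation shows that $\bar\gamma^s$ is interior to $J_-$. If $\beta^s=m$, then $\ha^s=m$.

By matching, $\ha^s$ and $\beta^s$ lie on the same side of $m$. Equation \eqref{eq:disp} now gives the two statements about individual groups. Comparing maxima and minima, which lie on opposite sides of $m$, gives the gap inequalities. A nonzero affine function with one sign on an interval does not vanish in its interior. So $\ha^s\ne\beta^s$ for every responsive group with $\beta^s\ne m$, which gives strictness.

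\emph{Part 2.} Let $J$ be $J_+$ or $J_-$. Since $\delta$ is affine, it has the assumed strict sign at an endpoint of $J$. We construct instances in which $\gap(\ha)-\gap(\beta)$ has the sign of $-\delta(\bar\gamma)$, with $\bar\gamma$ arbitrarily close to either endpoint. Group $a$ will have transitions $T$, and we write $I=I^a$. The features will take values in $(0,1)$. The change of variable $x\mapsto\ell(x)$ puts them in the form of Assumption~\ref{ass} without affecting any rate.

\emph{Step 1: the features.} Fix $\omega\in(1,\Omega)$ and a positive continuous density $h_0$ on $[0,1]$. Let $R$ be the length of $\ell(I)$. Take $\zeta>0$ so small that $(\zeta,1-\zeta)$ contains $I$ and every $x$ with $|\ell(x)-\ell(\tau)|\le\max\{R,\log\omega\}$. Let $k_0$ and $k_1$ be continuous densities with compact supports in $(0,\zeta)$ and $(1-\zeta,1)$. Define
\[
\chi(x)=(1-x)T_{0d}+xT_{1d}-x,\qquad\text{where }d=\mathbf 1(x\ge\tau).
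\]
Then $\int\chi k_0>0>\int\chi k_1$. So for small $\epsilon>0$ there are $\lambda_0,\lambda_1>0$, with positive limits as $\epsilon\to0$, such that
\[
h=\epsilon h_0+\lambda_0k_0+\lambda_1k_1\qquad\text{satisfies}\qquad\int h=1,\quad\int\chi h=0 .
\]
Set $\beta^a=\int xh(x)\,dx$, and give both groups the densities
\[
G_1(x)=\frac{xh(x)}{\beta^a},\qquad G_0(x)=\frac{(1-x)h(x)}{1-\beta^a}.
\]
Their ratio increases from $0$ to $\infty$. We have $f(\beta^a,x)=h(x)$ and $\gamma(\beta^a,x)=x$. Therefore $\phi^a(\beta^a)-\beta^a=\int\chi h=0$, and in particular $\beta^a\in I$.

The unconstrained threshold satisfies
\begin{equation}\label{eq:thr}
\ell(\theta_{\UN}(z))=\ell(\tau)+\ell(\beta^a)-\ell(z).
\end{equation}
For $z\in I$ it lies in $(\zeta,1-\zeta)$, where $G_0$ and $G_1$ are $O(\epsilon)$. Its derivative on $I$ is bounded independently of $\epsilon$. The derivative of $\phi^a$ on $I$ is thus the fixed-threshold slope \eqref{eq:slope} plus $O(\epsilon)$. For small $\epsilon$, $\phi^a$ is a contraction on $I$, and $\beta^a$ is its only fixed point.

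\emph{Step 2: the second group and the shares.} Take any $m$ with $0<|\ell(m)-\ell(\beta^a)|\le\log\omega$, below $\beta^a$ if $J=J_+$ and above it if $J=J_-$. Choose $\beta^b$ strictly on the other side of $m$ from $\beta^a$, with $|\ell(\beta^b)-\ell(\beta^a)|\le\log\Omega$. Let $T^b_{yd}=\beta^b$ for all $y,d$. Then $\beta=(\beta^a,\beta^b)$ is the unique \UN{} equilibrium.

Put $c=r(m)$ and $\ha=(\psi^a(c),\beta^b)$. By uniqueness of $\beta^a$, the number $\phi^a(m)-m$ has the sign of $\beta^a-m$. By \eqref{eq:sign}, so does $\ha^a-m$. Hence $M(\ha^a,c)$ and $M(\beta^b,c)$ have strictly opposite signs, and there are positive shares for which \eqref{eq:foc} holds. With these shares, $\ha$ is a fair equilibrium with pivot $m$. By \eqref{eq:disp},
\[
\gap(\ha)-\gap(\beta)=\sgn(\beta^a-m)(\ha^a-\beta^a)=-\frac{\nu^a\,\delta(\bar\gamma^a)}{1-\rho^a}.
\]
Here $\bar\gamma^a$ is the mean of $x$ under $h$, conditioned on the band. The band has one end at $\tau$ and lies on the same side of $\tau$ as $J$.

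\emph{Step 3: approaching the endpoints.} To approach $\tau$, fix the features and let $m\to\beta^a$. The band shrinks to $\tau$, so $\bar\gamma^a\to\tau$.

To approach $e_\pm$, take $|\ell(m)-\ell(\beta^a)|=\log\omega$. Under \EO, \eqref{eq:thr} shows that the band runs from $\tau$ to $\ell^{-1}(\ell(\tau)\pm\log\omega)$. On this interval $h=\epsilon h_0$. Choose $\omega$ close to $\Omega$ (large, if $\Omega=\infty$), and concentrate $h_0$ just inside the far end of the band. Then $\bar\gamma^a$ is as close to $e_\pm$ as desired.

Under \DP, monotonicity of $\theta_{\UN}$ gives
\[
\nu^a=|r(\beta^a)-r(m)|\ge|\beta^a-m|\,\big(H_1(\tau)-H_0(\tau)\big).
\]
As $\epsilon\to0$, the first factor stays bounded away from zero because $\beta^a\in I$ and $\omega$ is fixed. So does the second, because
\[
\beta^a(1-\beta^a)\big(H_1(\tau)-H_0(\tau)\big)=\int_\tau^1(x-\beta^a)h(x)\,dx\ge\lambda_1(1-\zeta-\max I)-\epsilon .
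\]
The interval $(\zeta,1-\zeta)$ has mass at most $\epsilon$ under $h$. The rest of the band is within $\zeta$ of $e_\pm$. Hence $|\bar\gamma^a-e_\pm|\le\zeta+\epsilon/\nu^a$. Choosing first $\zeta$ and then $\epsilon$ small completes the proof. \qed

\paragraph{The proof of Corollary~\ref{cor}.}
In part 1, the limit exists by Theorem~\ref{thm:conv}. As in its proof, we may assume persistence and $\eta=1$, so each $\phi^s$ is non-decreasing. If $\ha^s>m$, then $r(\ha^s)>c$, and so $\phi^s(\ha^s)\ge F^s(\ha^s,c)=\ha^s$. The unconstrained trajectory from $\ha^s$ therefore increases to a fixed point above $m$. If $\ha^s<m$, it decreases to a fixed point below $m$ by the same reasoning. If $\ha^s=m$, it is constant. The limit matches $\ha$. If $\gap(\ha)>0$, there are groups on both sides of $m$, and the strict form of Theorem~\ref{thm:main}(1) applies with $\Omega=\infty$.

In part 2, both equilibria are unique by Theorem~\ref{thm:unique}, and they match by Theorem~\ref{thm:pivot}. Theorem~\ref{thm:main}(1) gives $\gap(\ha)>\gap(\beta)$. Apply Theorem~\ref{thm:conv}(2) to the fair system and to each group on its own, with $\epsilon<(\gap(\ha)-\gap(\beta))/4$. \qed

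\end{document}
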